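# A Short Proof of the Optimality Condition under an Abadie-Type Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alavi Hejazi and Movahedian obtained a necessary condition for minimizing a locally Lipschitz function subject to $F(x)\in\Lambda$. It assumes an Abadie-type constraint qualification, an upper semicontinuous pseudo-Jacobian of $F$, and upper semi-regular convexificators of the objective and of $d_\Lambda$, the latter bounded. We give a short, self-contained proof of this condition and of its two companion theorems, with the same hypotheses and constants.

**Keywords** Pseudo-Jacobian · Convexificator · Constraint qualification · Necessary optimality condition

**Mathematics Subject Classification** 90C46 · 49J52

## 1 Introduction

An optimality condition in terms of pseudo-Jacobians was derived in [3] under a local error bound, and in [1] under an Abadie-type constraint qualification. The corrected form of the latter is [2, Theorem 2.3]. Its main ingredient is the chain rule [2, Theorem 2.2], whose proof distinguishes several cases and uses recession matrices, the vector mean value theorem [5, Theorem 2.2.2], and a sequence of approximating matrices.

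We replace that argument by the minimization of one function of a real variable. The point is to apply the convexificator of $d_\Lambda$ directly to the difference quotients of $F$, which makes the problem scalar from the start. This also covers a case that the proof in [2] misses (Remark 2.1). The proof of [2, Theorem 2.1] is shortened as well, by passing to a limit of the difference quotients instead of projecting them onto the tangent cone.

The individual tools are classical. Lemma 2.1 contains the standard distance formula [1, Lemma 3.1] and a directional form of Clarke's exact penalization [4, Proposition 2.4.3]. The minimization is the Rolle-type argument behind mean value inequalities for Dini derivatives; see [7, Section 2]. It is also one step in the proof of the vector mean value theorem; see [6, Theorem 2.7]. We prove everything we use, apart from elementary compactness and the separation of a point from a closed convex set.

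## 2 Simplified Proofs

Let $f:\mathbb R^n\to\mathbb R$, let $F:\mathbb R^n\to\mathbb R^m$ be continuous, and let $\Lambda\subseteq\mathbb R^m$. Consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in S:=F^{-1}(\Lambda), \tag{GOP}$$

and fix $\bar x\in S$. Continuity of $F$ is the usual setting for pseudo-Jacobians, and Remark 2.2 shows how to do without it.

We write $d_C$ for the Euclidean distance to a set $C$. For $x\in C$, the contingent cone $T(x;C)$ consists of the limits of sequences $w_k$ such that $x+t_kw_k\in C$ for some $t_k\downarrow0$. The upper and lower limits of $(g(x+tu)-g(x))/t$ as $t\downarrow0$ are denoted by $g^+(x;u)$ and $g^-(x;u)$.

A closed set $\partial g(x)$ is an *upper semi-regular convexificator* (USRC) of $g$ at $x$ if

$$g^+(x;u)\leqslant\sup_{\eta\in\partial g(x)}\langle\eta,u\rangle\quad\text{for all }u.$$

A closed set $\partial F(x)$ of $m\times n$ matrices is a *pseudo-Jacobian* (PJ) of $F$ at $x$ if

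$$\langle\xi,F\rangle^+(x;u)\leqslant\sup_{M\in\partial F(x)}\langle\xi,Mu\rangle\quad\text{for all }\xi,u.$$

It is *upper semicontinuous* (u.s.c.) at $\bar x$ if PJs are given at all points near $\bar x$ and, for each $\varepsilon>0$, we have $\partial F(x)\subseteq\partial F(\bar x)+\varepsilon\mathbb B_{m\times n}$ for all $x$ close enough to $\bar x$. These sets may be unbounded. For a set $D$ of vectors and a set $J$ of matrices, put $D\circ J:=\{M^{\top}\xi:\xi\in D,\ M\in J\}$.

Define

$$K:=T(F(\bar x);\Lambda),\qquad q_t(u):=\frac{F(\bar x+tu)-F(\bar x)}{t},\qquad \tilde d(u):=\limsup_{t\downarrow0}d_K(q_t(u)).$$

The error bound and Abadie-type constraint qualifications at $\bar x$, with constant $\sigma>0$, are

$$d_S(x)\leqslant\sigma\, d_\Lambda(F(x))\quad\text{for all }x\text{ near }\bar x, \tag{EBCQ}$$

$$d_{T(\bar x;S)}(u)\leqslant\sigma\,\tilde d(u)\quad\text{for all }u\in\mathbb R^n. \tag{ACQ}$$

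We quote [1] only through [2], and take $\tilde d$, EBCQ and ACQ in the form in which the proofs of [2] use them. Everything below remains valid if $\tilde d$ is defined by a lower limit.

**Lemma 2.1** *Let $C$ be a subset of a Euclidean space, $x\in C$, and $u$ any direction.*

(i) $d_{T(x;C)}(u)\leqslant d_C^-(x;u)$.

(ii) *If $g$ is $l$-Lipschitz near $x$ and $x$ is a local minimizer of $g$ on $C$, then $g^+(x;u)+l\,d_{T(x;C)}(u)\geqslant0$.*

*Proof* (i) Choose $t_k\downarrow0$ and points $x+t_kw_k\in C$ with $\|u-w_k\|\to d_C^-(x;u)\leqslant\|u\|$. The bounded sequence $w_k$ has a cluster point $w\in T(x;C)$, and $\|u-w\|=d_C^-(x;u)$.

(ii) Given $w\in T(x;C)$, take $t_k\downarrow0$ and $w_k\to w$ with $x+t_kw_k\in C$. For large $k$,

$$g(x+t_ku)-g(x)\geqslant g(x+t_ku)-g(x+t_kw_k)\geqslant-l\,t_k\|u-w_k\|.$$

Hence $g^+(x;u)+l\|u-w\|\geqslant0$. Take the infimum over $w$. □

The first theorem gives a sufficient condition for ACQ. The other two do not depend on it.

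**Theorem 2.1** ([2, Theorem 2.1]) *Let $F$ be calm at $\bar x$, that is, $\|F(x)-F(\bar x)\|\leqslant c\|x-\bar x\|$ for some $c>0$ and all $x$ near $\bar x$. Let $d_\Lambda$ be directionally differentiable at $F(\bar x)$. Then EBCQ at $\bar x$ with constant $\sigma$ implies ACQ at $\bar x$ with constant $\sigma$.*

*Proof* Fix $u$ and choose $t_k\downarrow0$ with $d_K(q_{t_k}(u))\to\tilde d(u)$. By calmness we may assume that $q_{t_k}(u)\to y$, so $\tilde d(u)=d_K(y)$. Lemma 2.1(i), EBCQ and the Lipschitz continuity of $d_\Lambda$ give

$$d_{T(\bar x;S)}(u)\leqslant\liminf_{k\to\infty}\frac{d_S(\bar x+t_ku)}{t_k}\leqslant\sigma\lim_{k\to\infty}\frac{d_\Lambda(F(\bar x)+t_kq_{t_k}(u))}{t_k}=\sigma\,d'_\Lambda(F(\bar x);y).$$

Lemma 2.1(ii), with $C=\Lambda$ and $g=-d_\Lambda$, shows that $d'_\Lambda(F(\bar x);y)\leqslant d_K(y)=\tilde d(u)$. □

Next comes the chain rule. To state it as in [2], let $(\partial F(\bar x))_\infty$ be the recession cone, consisting of all limits of $\lambda_kM_k$ with $\lambda_k\downarrow0$ and $M_k\in\partial F(\bar x)$. For a USRC $D:=\partial d_\Lambda(F(\bar x))$, put

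$$A_0:=D\circ\partial F(\bar x)\ \subseteq\ A:=D\circ\{\operatorname{conv}\partial F(\bar x)\cup[(\partial F(\bar x))_\infty\setminus\{0\}]\}.$$

Only $A_0$ enters the proofs.

**Theorem 2.2** (cf. [2, Theorem 2.2]) *Let $\partial F$ be a PJ of $F$ that is u.s.c. at $\bar x$, and let $D$ be a bounded USRC of $d_\Lambda$ at $F(\bar x)$. Then*

$$\tilde d(u)\leqslant s(u):=\sup_{\eta\in A_0}\langle\eta,u\rangle\quad\text{for all }u\in\mathbb R^n. \tag{1}$$

*Consequently, $\operatorname{cl}A_0$ and $\operatorname{cl}A$ are USRCs of $\tilde d$ at $0$.*

*Proof* Fix $u$ and $\varepsilon>0$, and let $L:=\sup_{\xi\in D}\|\xi\|$. Choose $\delta>0$ such that $\partial F(\bar x+\tau u)\subseteq\partial F(\bar x)+\varepsilon\mathbb B_{m\times n}$ for all $\tau\in[0,\delta]$.

Let $0<t\leqslant\delta$ and $\xi\in D$. The continuous function

$$r\longmapsto\langle\xi,F(\bar x+ru)\rangle-r\langle\xi,q_t(u)\rangle$$

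has equal values at $0$ and $t$, so it attains its minimum over $[0,t]$ at some $\tau<t$. Its upper right derivative at $\tau$ is nonnegative. By the definition of a PJ and the choice of $\delta$,

$$\langle\xi,q_t(u)\rangle\leqslant\sup_{M\in\partial F(\bar x+\tau u)}\langle\xi,Mu\rangle\leqslant s(u)+\varepsilon L\|u\|. \tag{2}$$

Now Lemma 2.1(i), the definition of a USRC, and (2) give

$$d_K(q_t(u))\leqslant d_\Lambda^+(F(\bar x);q_t(u))\leqslant\sup_{\xi\in D}\langle\xi,q_t(u)\rangle\leqslant s(u)+\varepsilon L\|u\|.$$

Letting $t\downarrow0$ and then $\varepsilon\downarrow0$ proves (1).

Finally, $K$ is a cone and $q_t(\lambda u)=\lambda q_{\lambda t}(u)$ for $\lambda>0$. Thus $\tilde d$ is positively homogeneous with $\tilde d(0)=0$, and $\tilde d^+(0;u)=\tilde d(u)$. The last assertion follows from (1) and $A_0\subseteq A$. □

The optimality condition now follows from one chain of inequalities.

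**Theorem 2.3** (cf. [2, Theorem 2.3]) *Let $\bar x$ be a local minimizer of GOP at which ACQ holds with constant $\sigma$. Let $f$ be $l$-Lipschitz near $\bar x$, with a USRC $\partial f(\bar x)$. Let $\partial F$ be a PJ of $F$ that is u.s.c. at $\bar x$, and let $\partial d_\Lambda(F(\bar x))$ be a bounded USRC of $d_\Lambda$ at $F(\bar x)$. Then*

$$0\in\operatorname{cl}\operatorname{conv}\{\partial f(\bar x)+l\sigma\,\partial d_\Lambda(F(\bar x))\circ\partial F(\bar x)\}, \tag{3}$$

*and hence*

$$0\in\operatorname{cl}\operatorname{conv}\big\{\partial f(\bar x)+l\sigma\,\partial d_\Lambda(F(\bar x))\circ\{\operatorname{conv}\partial F(\bar x)\cup[(\partial F(\bar x))_\infty\setminus\{0\}]\}\big\}. \tag{4}$$

*Proof* For every $u$, Lemma 2.1(ii), ACQ and (1) give, with the convention $0\cdot\infty=0$,

$$0\leqslant f^+(\bar x;u)+l\,d_{T(\bar x;S)}(u)\leqslant f^+(\bar x;u)+l\sigma\,\tilde d(u)\leqslant\sup_{\eta\in\partial f(\bar x)+l\sigma A_0}\langle\eta,u\rangle.$$

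So $0$ cannot be strictly separated from the closed convex set in (3), and therefore belongs to it. Since $A_0\subseteq A$, (4) follows. □

The two remarks below are not needed for the preceding proofs.

**Remark 2.1** The proof of [2, Theorem 2.2] asserts that $\sup_{\eta\in A}\langle\eta,u\rangle$ is infinite whenever it is positive. This fails for

$$n=m=1,\quad F(x)=x,\quad\Lambda=\{0\},\quad\bar x=0,\quad\partial F\equiv\{1\},\quad D=[-1,1],$$

where the supremum equals $|u|=\tilde d(u)$. The vector mean value argument of [2] can be adapted to the missing case, while (2) treats all values of the supremum at once.

The recession matrices are in fact redundant. By (1), $s(u)\geqslant0$. If $s(u)$ is finite, $\xi\in D$ and $M=\lim\lambda_kM_k$ is a recession matrix, then $\langle\xi,Mu\rangle\leqslant\lim\lambda_ks(u)=0\leqslant s(u)$. Convex combinations of matrices do not increase the supremum either. Hence $A$ and $A_0$ have the same support function, and (3) and (4) are equivalent.

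**Remark 2.2** Continuity of $F$ was used only to find $\tau$ in (2). Without it, the classical bisection argument supplies $\tau$.

The function $r\mapsto\langle\xi,F(\bar x+ru)\rangle$ has secant slope $p:=\langle\xi,q_t(u)\rangle$ on $[0,t]$. When an interval of slope at least $p$ is cut in two, one of the pieces has slope at least $p$. Repeated halving gives nested intervals of this kind shrinking to some $\tau\in[0,t]$. Cutting them at $\tau$ if necessary, we obtain arbitrarily short intervals with endpoint $\tau$ and slope at least $p$. Thus, with $z:=\bar x+\tau u$,

$$p\leqslant\max\{\langle\xi,F\rangle^+(z;u),\ \langle-\xi,F\rangle^+(z;-u)\}\leqslant\sup_{M\in\partial F(z)}\langle\xi,Mu\rangle,$$

which is the first inequality in (2).

## 3 Conclusion

All three theorems of [2] have been proved from the definitions, with unchanged hypotheses and constants. The optimality condition needs only the two inequalities of Lemma 2.1, the scalar estimate (2), and one separation. It can be written in the shorter equivalent form (3), even when the pseudo-Jacobian is unbounded.
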